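\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Remarknn}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\fbar}{\overline{f}_{\mathrm{DNN}}}
\newcommand{\fhat}{\widehat{f}}

\title{An Elementary Proof of the Scalable Subsampling Error Bound for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function can be estimated by fitting a deep neural network (DNN) to each of several blocks of data and averaging the fits. Wu and Politis obtained a convergence rate for this `subagged' estimator, relying on a localized empirical process analysis and on an approximation theorem for ReLU networks. This note gives a short proof that needs neither. The estimator is compared with a discontinuous function that agrees with a network on each finite set, and its stochastic error is controlled by one exponential moment and Sauer's lemma. The rate follows under the original assumptions, in mean square and with high probability, and the blocks may overlap. We also show that the confidence level printed in the original theorem is false if it refers to the error on a given training sample. The tail bound proved in its place is sharp up to a logarithmic factor.
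\end{abstract}

\section{Introduction}\label{Sec:Intro}
Training a Deep Neural Network (DNN) on a large sample is expensive. One remedy is to train smaller networks on subsamples and average them. This is the subagging idea of \cite{BY}, for which \cite{P} proposed a scalable version based on non-random blocks.

\cite{WP} applied this method to a regression function $f$ of $d$ variables with H\"older smoothness $\xi$. Their bound for the squared $L_2$ error of one network trained on $n$ observations has order $n^{-\xi/(\xi+d)}$, up to logarithms. Their main result, Theorem 4.2, supposes that the bias is $O(n^{-\Lambda/2})$ with $\Lambda>\xi/(\xi+d)$, and gives the subagged estimator the faster rate
\begin{equation}\label{Eq:rate}
r_n=n^{-\Lambda/(\Lambda+\rho)};\qquad\text{here }\rho=\frac{d}{\xi+d}.
\end{equation}

The last step of their proof is a short bias--variance calculation, which we keep. The difficulty lies in the bound for one network, and that bound rests on two imported results. The first is an inequality of \cite{FLM}, proved through concentration of empirical processes, Rademacher contraction, chaining and iterated localization. The second is an approximation theorem of \cite{YZ}. Other routes are available today. The first result can be replaced by a covering number inequality, as in Chapter 11 of \cite{GKKW} and Lemma 18 of \cite{KL}, or by the offset Rademacher complexity of \cite{LRS}; see \cite{JWYZ} for a review. For the second, \cite{N} proves optimal bounds and simplifies the standard constructions. These routes still combine an empirical process theorem with a uniform approximation theorem.

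In this note, both are replaced by direct arguments.
\begin{itemize}
\item[(a)] A least squares estimator fits the data at least as well as any function that agrees with a candidate network \emph{on the data}. We may therefore compare it with a discontinuous function. No partition of unity, boundary region or smoothing step is needed. The depth of our construction is bounded, so sizes need only be tracked up to constants.
\item[(b)] We put the test error, the training error and the training error of the comparison function into one random variable. Its exponential moment is bounded by $e^z\le 1+z+z^2$, and a sum over rounded networks finishes the argument. No concentration theorem, contraction, chaining or localization is needed.
\end{itemize}
Apart from the pseudo-dimension bound that is written into the assumptions of \cite{WP}, the only result we quote is Sauer's lemma.

The ingredients have well-known ancestors. In (a), squaring by sawtooth functions is due to \cite{Y}. Sawtooth functions with many teeth, and the look-up of Taylor coefficients, are used by \cite{LSYZ}; bounded depth is achieved in $L_p$ by \cite{PV}. The closest precedent that we know for ignoring cell boundaries is \cite{JSLH}, who discard a thin region under an absolutely continuous design. In (b), the second sample goes back to \cite{VC}, and conditioning on pairs to \cite{A} and \cite{C}. The closest work is \cite{GSZ}, who obtain fast rates from an exponential inequality conditional on pairs. Giving the training error double weight is also standard; see \cite{GKKW}.

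One part of the original statement needs a correction. Its proof bounds the error averaged over the training sample, and we prove that bound in full. The statement also carries a confidence level. If this is read as a claim about the error on a given training sample, then it is false. We give a counterexample and prove the tail bound that does hold.

Sections \ref{Sec:DNN} and \ref{Sec:SS} describe the networks and the subsamples. The results are stated in Section \ref{Sec:Est}, and Section \ref{Sec:Con} concludes. Appendix A contains the whole proof of the error bound, and Appendix B contains the counterexample.

As for notation, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L_2(P_{\X})$, so the norm of an estimator is a random variable. The supremum norm on $[-1,1]^d$ is $\|\cdot\|_\infty$, and $\Theta(\cdot)$ denotes exact order. The positive constants $c,C$ may change from line to line; they depend only on the fixed quantities in the assumptions. Sample sizes are taken sufficiently large throughout.

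\section{Fully connected deep neural network}\label{Sec:DNN}
Let $\sigma(t)=\max(t,0)$ act coordinatewise. A network of depth $L$ and width $H$ is a function
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0;
\]
here the $A_l$ are affine maps with unrestricted coefficients, and each of the $L$ hidden layers has $H$ neurons. With $d$ inputs and one output, there are $W=O(H^2L)$ parameters.

A network can be made wider by adding zero weights, and deeper by using $t=\sigma(t)-\sigma(-t)$. Call a family of networks indexed by an integer $N$ \emph{small} if its depth is $O(1)$ and its width is $O(N^d)$. A fixed number of small networks can be composed, run in parallel or linearly combined, and the result is small. A continuous piecewise linear function of one variable with $N$ pieces is small, since it needs one hidden layer of $O(N)$ neurons.

The pseudo-dimension of a class $\F$ is the VC dimension of the sets $\{(\x,t):g(\x)\ge t\}$, $g\in\F$. Suppose it equals $V$. The lemma of \cite{S} then says that, for any $m$ pairs $(\x_l,t_l)$,
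\begin{equation}\label{Eq:Sauer}
\#\big\{(\mathbf{1}\{g(\x_l)\ge t_l\})_{l=1}^m:\ g\in\F\big\}\le\sum_{i\le V}\binom mi\le(m+1)^V .
\end{equation}

\section{Scalable subsampling}\label{Sec:SS}
Given observations $\bm Z_1,\ldots,\bm Z_n$, the scheme of \cite{P} uses the blocks
\[
B_j=(\bm Z_{(j-1)h+1},\ldots,\bm Z_{(j-1)h+b}),\qquad j=1,\ldots,q=\lfloor(n-b)/h\rfloor+1;
\]
here $b=\Theta(n^\beta)$ with $0<\beta<1$. We allow any step $h$ with $1\le h=O(b)$, which includes the choice $h=ab$, $a>0$, of \cite{WP}. Each block shares observations with at most $D=2\lceil b/h\rceil-1$ blocks, itself included. All that we use about the scheme is
\begin{equation}\label{Eq:overlap}
\frac Dq\le\frac{2b+h}{n-b}\le\frac{Cb}{n}.
\end{equation}

\section{Estimation with DNN}\label{Sec:Est}
For a sample of size $b$, let $\F_b$ be the class of networks $g$ with $\|g\|_\infty\le2M$ and with
\begin{equation}\label{Eq:arch}
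H=\Theta(b^{\rho/2}\log b),\qquad L=\Theta(\log b).
\end{equation}
The constants in \eqref{Eq:arch} are arbitrary. This is the architecture chosen in the proof of Theorem 4.1 of \cite{WP}; the statement of that theorem misprints $\xi+d$ as $\xi+\alpha$ in the width. The DNN estimator is
\[
\fhat_b\in\arg\min_{g\in\F_b}\sum_{i=1}^b(g(\X_i)-Y_i)^2 .
\]
As in their paper, it is understood that a minimizer exists and is selected by a measurable rule, the same for every block. Their first three assumptions are the following.
\begin{itemize}
\item A1: The observations are i.i.d.\ copies of $\bm Z=(Y,\X)\in[-M,M]\times[-1,1]^d$, and $\X$ is continuously distributed.
\item A2: The function $f(\x)=\E(Y\mid\X=\x)$ has continuous partial derivatives up to order $k\ge0$ on $[-1,1]^d$, and those of order $k$ are H\"older continuous with exponent $\alpha\in(0,1]$. We put $\xi=k+\alpha$.
\item A3: The sample size exceeds both $(2eM)^2$ and the pseudo-dimension $V$ of the network class, and $V\le CWL\log W$.
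\end{itemize}
The last inequality holds for ReLU networks by \cite{BHLM}, and it is the only part of A3 that we use. With \eqref{Eq:arch}, it gives
\begin{equation}\label{Eq:gamma}
V\log b\le C\gamma_b;\qquad\text{here }\gamma_b=b^\rho\log^6b .
\end{equation}

We begin with the comparison function. It is not required to belong to $\F_b$.

\begin{Lemma}\label{Lemma:compare}
Under A1 and A2, there is a non-random measurable function $g_0$, with $\|g_0\|_\infty\le M$ and $\|g_0-f\|_\infty^2\le Cb^{\rho-1}$, that agrees on each finite subset of $[-1,1]^d$ with some member of $\F_b$.
\end{Lemma}

The error of one network is then described by a single inequality.

\begin{Theorem}\label{Theorem:one}
Under A1 to A3, with $\lambda=1/(500M^2)$ and a constant $C_1$,
\[
\E\exp\big(\lambda b\|\fhat_b-f\|^2\big)\le\exp(C_1\gamma_b).
\]
\end{Theorem}

\noindent By Jensen's inequality, it follows that
\begin{equation}\label{Eq:onemean}
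\E\|\fhat_b-f\|^2\le C\gamma_b/b=Cb^{-\xi/(\xi+d)}\log^6b .
\end{equation}
By Markov's inequality, $\|\fhat_b-f\|^2\le C\gamma_b/b$ with probability at least $1-e^{-\gamma_b}$. This recovers Theorem 4.1 of \cite{WP}.

\subsection{Scalable subagging DNN estimator}
Let $\fhat_{b,j}$ be the DNN estimator computed from $B_j$, and let
\[
\fbar=\frac1q\sum_{j=1}^q\fhat_{b,j}.
\]
The remaining two assumptions of \cite{WP} concern the bias.
\begin{itemize}
\item A4: $\sup_{\x}|\E\fhat_b(\x)-f(\x)|=O(b^{-\Lambda/2})$ as $b\to\infty$.
\item A5: $\Lambda>\xi/(\xi+d)$.
\end{itemize}
We can now state the main result. Note that A5 makes its exponent $\beta$ less than one.

\begin{Theorem}\label{Theorem:main}
Assume A1 to A5, let $\beta=1/(1+\Lambda-\frac{\xi}{\xi+d})=1/(\Lambda+\rho)$, and let $r_n$ be as in \eqref{Eq:rate}. Then:
\begin{itemize}
\item[(i)] $\E\|\fbar-f\|^2\le Cr_n\log^6n$.
\item[(ii)] For every $1\le t\le\gamma_b$, with probability at least $1-e^{-t}$,
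\[
\|\fbar-f\|^2\le C\,t\,r_n\log^6n .
\]
\end{itemize}
The constant $C$ does not depend on $n$ or $t$.
\end{Theorem}

\begin{Remark}\label{Remark:reading}\normalfont
Theorem 4.2 of \cite{WP} states that the squared $L_2$ error is at most $r_n\mathcal L(n)$, for a slowly varying $\mathcal L$, with probability at least $(1-e^{-\gamma_n})^q$. The quantity bounded in its proof is $\E(\fbar(\X)-f(\X))^2$. That expectation includes the training sample, since this is how the cross terms are factored and A4 is applied. Part (i) is this bound, with $\mathcal L(n)=C\log^6n$ and with no exceptional event. Their factorization requires disjoint blocks, whereas (i) does not.
\end{Remark}

\subsection{Confidence level of the error bound}
Now consider the random error $\|\fbar-f\|^2$. Part (ii) bounds it by $r_n$ times a slowly varying function, with probability at least $1-e^{-t(n)}$, for any slowly varying $t(n)\ge1$. For example, $t(n)=\log^2n$ makes the failure probability smaller than every power of $1/n$. The next result shows that the factor $t$ in (ii) cannot be avoided.

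\begin{Theorem}\label{Theorem:lower}
Let $d\ge2$, $\xi>0$ and $\Lambda>\xi/(\xi+d)$. Take $\beta$ as in Theorem \ref{Theorem:main} and $h=b$. There are a distribution of $(Y,\X)$, not depending on $n$, and a rule for selecting the minimizer, such that A1 to A5 hold and
\[
\mathbb P\big(\|\fbar-f\|^2\ge c\,t\,r_n\big)\ge e^{-5t}\qquad\text{for all integers }1\le t\le q .
\]
\end{Theorem}

Given any slowly varying $\mathcal L$, take $t=\lfloor\mathcal L(n)/c\rfloor+1$. This is $n^{o(1)}$, and hence at most $q$. So the bound $r_n\mathcal L(n)$ fails with probability at least $\exp(-n^{o(1)})$. The confidence level quoted in Remark \ref{Remark:reading} allows a failure probability of at most $qe^{-\gamma_n}$, which is much smaller. That level is therefore false for the random error, and it remains false if $\gamma_n$ is replaced by $\gamma_b$.

\section{Conclusions}\label{Sec:Con}
The rate of \cite{WP} for the subagged DNN estimator follows from Taylor's theorem, a sawtooth identity, one exponential moment and Sauer's lemma. The proof covers every smoothness $\xi$, every $\Lambda$ allowed by A5, and overlapping blocks. It also determines, up to the factor $\log^6n$, how the error bound depends on the confidence level. The bias condition A4 remains an assumption, as it is in the original theorem.

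\appendix
\section*{\textsc{Appendix A: Proofs}}
After dividing $Y$, $f$ and the networks by $M$, we may assume that $M=1$. Then $|Y|\le1$ and $|f|\le1$, and $|g|\le2$ for $g\in\F_b$.

\begin{proof}[\textbf{Proof of Lemma \ref{Lemma:compare}}]
Let $N=\lceil b^{\rho/(2d)}\rceil$, so that $N^{-2\xi}\le b^{\rho-1}$ and $N^d=o(H)$. For $\x\in[-1,1]^d$, take the Taylor polynomial of $f$ of degree $k$ at the grid point $\lfloor N\x\rfloor/N$. Let $\bm a(\x)=(a_\nu(\x))_{|\nu|\le k}$ be its coefficients in the monomial basis. By A2 and Taylor's theorem, $|a_\nu(\x)|\le C$ and
\begin{equation}\label{Eq:Taylor}
|f(\x)-Q(\x,\bm a(\x))|\le CN^{-\xi};\qquad\text{here }Q(\x,\bm a)=\sum_{|\nu|\le k}a_\nu\x^\nu .
\end{equation}
Thus we need only one step function $\bm a(\cdot)$ and one polynomial $Q$, and $Q$ does not depend on $N$.

\emph{The step function.} Each $a_\nu(\cdot)$ is a linear combination of the indicators of the $(2N+1)^d$ grid cubes $\prod_i[v_i,v_i+1/N)$. With $S(t)=\mathbf 1\{t\ge0\}$, such an indicator equals
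\[
\sigma\Big(1-d+\sum_{i=1}^d\big[S(x_i-v_i)-S(x_i-v_i-1/N)\big]\Big).
\]
On a finite set of values of $t$, we have $S(t)=\sigma(Kt+1)-\sigma(Kt)$ once $K$ is large. So $\bm a(\cdot)$ agrees on each finite set with a small network, in which only the weight $K$ depends on the set.

\emph{The polynomial.} Let $u(t)=t(1-t)$ on $[0,1]$. Let $I$ and $T$ be the continuous functions that are linear between consecutive points $j/N$, with $I(j/N)=u(j/N)$ and $T(j/N)=j\bmod2$. On $[j/N,(j+1)/N]$,
\[
u(t)-I(t)=\Big(t-\frac jN\Big)\Big(\frac{j+1}N-t\Big)=N^{-2}u(T(t)).
\]
Iterating this identity $k+1$ times shows that the small network $\sum_{l=0}^{k}N^{-2l}\,I\circ T^{\circ l}$ is within $N^{-2(k+1)}\le N^{-\xi}$ of $u$. Now $t^2=t-u(t)$ and $4st=(s+t)^2-(s-t)^2$. After an affine change of variables, small networks therefore approximate multiplication on any fixed bounded set with error $O(N^{-\xi})$. Evaluating $Q$ takes a fixed number of additions and multiplications, each Lipschitz on bounded sets. Hence some small network $Q_N$ is within $CN^{-\xi}$ of $Q$ on a fixed box that contains all the points $(\x,\bm a(\x))$.

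Finally, let $\tau(t)=\sigma(t+1)-\sigma(t-1)-1$ be the truncation to $[-1,1]$, and put
\[
g_0(\x)=\tau\big(Q_N(\x,\bm a(\x))\big).
\]
Since $|f|\le1$, \eqref{Eq:Taylor} gives $\|g_0-f\|_\infty\le CN^{-\xi}$. Given a finite set, replace $\bm a(\cdot)$ by the network that agrees with it there. The result is a small network that is bounded by $1$ and agrees with $g_0$ on the set. It belongs to $\F_b$, because $N^d=o(H)$ and $L\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Theorem:one}}]
Take $g_0$ from Lemma \ref{Lemma:compare} and put $\delta=\|g_0-f\|_\infty$, so that $b\delta^2\le Cb^\rho$.

We generate the sample as follows. Draw an array $U$ of $2b$ independent copies of $\X$, arranged in $b$ pairs. In the $i$-th pair, a fair coin decides which point is $\X_i$; the other is $\X_i'$. Then draw $Y_i$ from the law of $Y$ given $\X=\X_i$. The sample $(Y_i,\X_i)_{i\le b}$ has the required law, and the $\X_i'$ are copies of $\X$ independent of it. Given $U$, the triples $(Y_i,\X_i,\X_i')$ are independent.

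Condition on $U$. For a function $g$ on the points of $U$ with $|g|\le2$, define
\[
w_i(g)=(g-f)^2(\X_i')-2\big[(g(\X_i)-Y_i)^2-(g_0(\X_i)-Y_i)^2\big]\in[-18,18].
\]
For fixed $g$, the number $s_i=(g-f)^2(\X_i)+(g-f)^2(\X_i')$ is determined by $U$, and each of its two terms has conditional mean $s_i/2$. Averaging over $Y_i$ turns the square bracket into $(g-f)^2(\X_i)-(g_0-f)^2(\X_i)$. Therefore
\[
\E[w_i(g)\mid U]\le-s_i/2+2\delta^2 .
\]
The bracket also factors as $(g-g_0)(g+g_0-2Y_i)$ at $\X_i$, and the second factor is at most $5$ in absolute value. By the Cauchy--Schwarz inequality,
\[
w_i(g)^2\le\big(3|g-f|(\X_i')+10|g-f|(\X_i)+10\delta\big)^2\le209(s_i+\delta^2).
\]
We now use $e^z\le1+z+z^2$ for $|z|\le1$. Since $209\lambda\le1/2$, the terms in $s_i$ cancel:
\begin{equation}\label{Eq:key}
\E\big[e^{\lambda w_i(g)}\mid U\big]\le1+\lambda\Big(-\frac{s_i}2+2\delta^2\Big)+\frac\lambda2(s_i+\delta^2)\le e^{3\lambda\delta^2}.
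\end{equation}

Next, round each $g\in\F_b$ to $\lfloor bg\rfloor/b$. The values stay in $[-2,2]$, and each $w_i(g)$ changes by at most $18/b$. The rounded values on $U$ are determined by the $8b^2$ indicators $\mathbf 1\{g(\x)\ge j/b\}$ with $\x$ in $U$ and $-2b<j\le2b$. By \eqref{Eq:Sauer}, the rounded functions on $U$ form a set $\mathcal G$ with at most $(8b^2+1)^V$ elements, and $\mathcal G$ depends only on $U$. Hence, by \eqref{Eq:key} and \eqref{Eq:gamma},
\begin{equation}\label{Eq:union}
\E\big[e^{\lambda\sum_iw_i(\fhat_b)}\mid U\big]\le e^{18\lambda}\sum_{g\in\mathcal G}\prod_{i=1}^b\E\big[e^{\lambda w_i(g)}\mid U\big]\le e^{18\lambda}(8b^2+1)^Ve^{3\lambda b\delta^2}\le e^{C_1\gamma_b}.
\end{equation}

Some member of $\F_b$ agrees with $g_0$ at $\X_1,\ldots,\X_b$, so the training error of $\fhat_b$ is at most that of $g_0$. In other words,
\[
\sum_iw_i(\fhat_b)\ge\sum_i(\fhat_b-f)^2(\X_i').
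\]
Given the training sample, the right side has mean $b\|\fhat_b-f\|^2$. Taking expectations in \eqref{Eq:union} and applying Jensen's inequality over the $\X_i'$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Theorem:main}}]
Let $\mu(\x)=\E\fhat_b(\x)$, $\Delta_j=\fhat_{b,j}-\mu$ and $\overline\Delta=q^{-1}\sum_j\Delta_j$. Then $\fbar-f=(\mu-f)+\overline\Delta$. The choice of $\beta$ makes both $b^{-\Lambda}$ and $b^\rho/n$ of exact order $r_n$. Using A4, we get
\begin{equation}\label{Eq:balance}
\|\mu-f\|^2\le Cr_n,\qquad\gamma_b/n\le Cr_n\log^6n .
\end{equation}

(i) If $B_i$ and $B_j$ are disjoint, then $\E\langle\Delta_i,\Delta_j\rangle=0$. There are at most $qD$ other pairs $(i,j)$, and for these $\E\langle\Delta_i,\Delta_j\rangle\le\E\|\Delta_1\|^2\le\E\|\fhat_b-f\|^2$. By \eqref{Eq:onemean}, \eqref{Eq:overlap} and \eqref{Eq:balance},
\[
\E\|\fbar-f\|^2=\|\mu-f\|^2+\E\|\overline\Delta\|^2\le Cr_n+\frac Dq\cdot\frac{C\gamma_b}b\le Cr_n\log^6n .
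\]

(ii) We make the same count for the moment of order $2p$, where $p=\lceil t\rceil\le2\gamma_b$. Let $R=\lambda b\|\fhat_{b,1}-f\|^2$. Theorem \ref{Theorem:one} gives $\E(R-C_1\gamma_b)_+^p\le p!\,\E e^{R-C_1\gamma_b}\le p^p$, so $(\E R^p)^{1/p}\le C\gamma_b$. Since $\|\Delta_1\|\le\|\fhat_{b,1}-f\|+\E\|\fhat_{b,1}-f\|$, it follows that $\E\|\Delta_1\|^{2p}\le(C\gamma_b/b)^p$. By H\"older's inequality, this also bounds each term of
\[
q^{2p}\,\E\|\overline\Delta\|^{2p}=\sum_{j_1,\ldots,j_{2p}}\E\prod_{l=1}^p\langle\Delta_{j_{2l-1}},\Delta_{j_{2l}}\rangle .
\]

For a given term, join two of the $2p$ positions if their blocks share an observation. If a position is isolated, its $\Delta$ is centered and independent of all the others, so the term vanishes. Otherwise, two-color a spanning forest of this graph and enlarge the smaller color class to exactly $p$ positions. Every remaining position is joined to one of these. There are at most $4^p$ choices for the $p$ positions, $q^p$ for their indices, and $(pD)^p$ for the remaining indices. By \eqref{Eq:overlap},
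\[
\E\|\overline\Delta\|^{2p}\le\Big(\frac{4pD}q\cdot\frac{C\gamma_b}b\Big)^p\le\Big(\frac{Cp\gamma_b}n\Big)^p .
\]
By Markov's inequality, $\|\overline\Delta\|^2\le eCp\gamma_b/n$ with probability at least $1-e^{-p}$. Since $t\le p\le2t$, the claim follows from \eqref{Eq:balance}.
\end{proof}

\section*{\textsc{Appendix B: Sharpness of the confidence level}}
Nothing in this appendix is needed for the upper bounds. The construction controls $m^2$ cells with two layers of $O(m)$ neurons; for earlier uses of two layers in this way, see \cite{DDFHP} and \cite{LSYZ}.

\begin{proof}[\textbf{Proof of Theorem \ref{Theorem:lower}}]
Let $\X$ be uniform on $[-1,1]^d$, and let $Y=0$ and $M=1$. Then $f=0$, and A1 and A2 hold. So does A3, since $V=o(b)$ by \eqref{Eq:gamma}. Every member of $\F_b$ that vanishes at the sample points is a minimizer, and we select one as follows.

Let $m=\lfloor b^{\rho/2}\rfloor$. For $1\le j\le m$, let $\psi_j$ be the symmetric tent function of height one supported on $J_j=[(j-1)/\sqrt b,\,j/\sqrt b]\subset[0,1]$. Consider the $m^2$ cells $\{\x:x_1\in J_j,\ x_2\in J_l\}$, each of probability $1/(4b)$. Put $e_{jl}=1$ if the cell contains no sample point, and $e_{jl}=0$ otherwise. The network
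\[
g(\x)=\sum_{j=1}^m\sigma\Big(\psi_j(x_1)+\sum_{l=1}^me_{jl}\psi_l(x_2)-1\Big)
\]
has two hidden layers of at most $6m\le H$ neurons. On an empty cell it equals $\sigma(\psi_j(x_1)+\psi_l(x_2)-1)$, which lies in $[0,1]$ and has average $1/6$ over the cell. Everywhere else it is zero.

Let $\varepsilon$ be the sign of the first coordinate of $\X_1-\X_2$, and select $\fhat_b=\varepsilon g$. Exchanging $\X_1$ and $\X_2$ reverses $\varepsilon$ and preserves $g$. Thus $\E\fhat_b(\x)=0$ for all $\x$, and A4 holds for every $\Lambda$.

Let $\eta$ be $\varepsilon$ times the fraction of the cells that are empty. It is symmetric, and $|\eta|\le1$. Each cell is empty with probability at least $3/4$, so $\E\eta^2\ge9/16>1/2$. The $q$ blocks give independent copies $\eta_1,\ldots,\eta_q$. The average of $\fbar$ over the union of the cells is $\sum_j\eta_j/(6q)$, whence
\begin{equation}\label{Eq:lower}
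\|\fbar\|^2\ge\frac{m^2}{4b}\Big(\frac1{6q}\sum_{j=1}^q\eta_j\Big)^2 .
\end{equation}

A sum $G$ of $\ell$ of these copies has $\E G^2\ge\ell/2$ and $\E G^4\le3\ell^2$. By the Cauchy--Schwarz inequality,
\[
\ell/4\le\E\big[G^2\mathbf 1\{G^2\ge\ell/4\}\big]\le\big(3\ell^2\,\mathbb P(G^2\ge\ell/4)\big)^{1/2}.
\]
Since $G$ is symmetric, $\mathbb P(G\ge\sqrt\ell/2)\ge1/96$. Now split the blocks into $t$ groups, each of size at least $\lfloor q/t\rfloor\ge q/(2t)$. With probability at least $96^{-t}\ge e^{-5t}$, this event occurs in every group, and then $\sum_j\eta_j\ge\sqrt{tq/8}$. Since $bq\le n$, \eqref{Eq:lower} gives $\|\fbar\|^2\ge m^2t/(1152\,n)\ge c\,t\,r_n$.
\end{proof}

\begin{Remarknn}\normalfont
The printed confidence level also fails for noisy data. Take $d=3$, $\xi=1$, $\Lambda=5/4$ and $M=1$, so that $\rho=3/4$, $\beta=1/2$ and $r_n=n^{-5/8}$. Let $Y=\pm1$ be a fair sign independent of $\X$. Any rule for selecting a minimizer can be modified so that it returns the constant $1$ when all responses are $1$. It can then be made odd in the responses: apply it to the responses $Y_1Y_i$ and multiply the output by $Y_1$. The law of $\fhat_b$ is now symmetric, so A4 holds.

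Let $n=\kappa^4$ and $b=h=q=\kappa^2$ for an integer $\kappa$. With probability $2^{-\kappa^3}$, all responses in the first $\kappa$ blocks equal $1$. Independently, with probability at least $1/2$, the sum of the other fits has a non-negative integral with respect to $P_{\X}$. So $\|\fbar-f\|^2\ge(\kappa/q)^2=n^{1/8}r_n$ with probability at least $2^{-n^{3/4}-1}$. This is far larger than $q\exp(-n^{3/4}\log^6n)$.
\end{Remarknn}

\end{document}
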